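# Sharp conditions on the switching threshold of a three-term Dai-Kou-type method

Claude

*Autonomous unpublished manuscript*

## Abstract

The three-term Dai-Kou-type projection method of Ahmed *et al.* for convex constrained monotone equations divides by an inner product that can vanish. It switches to a two-term direction when this product, suitably normalized, falls below a threshold $\xi$. This paper determines how small the threshold may be. For solvable Lipschitz monotone problems, the method converges with variable thresholds $\xi_k\in[0,1]$ if $\sum\xi_k^{4/3}=\infty$. For strongly monotone problems, $\sum\xi_k^{2/3}=\infty$ suffices. Examples on the orthant $\mathbb R^3_+$ show that both conditions are necessary when the thresholds are nonincreasing and sufficiently small. For a small constant threshold, the same exponents give the sharp dependence of the linear rate on $\xi$, under a local error bound and under strong monotonicity respectively. For continuously differentiable mappings, failure can occur only at points where the residual and the Jacobian violate Kalman's rank condition. Such failure does occur: with a zero threshold and any relaxation parameter in $(1,2)$, the method can converge to a non-solution of a $3\times3$ diagonal positive definite linear system.

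*Keywords:* Nonlinear monotone systems, Three-term direction, Switching threshold, Worst-case rate, Observability

## 1. Introduction

Systems of nonlinear equations arise in applications ranging from chemical equilibrium [2] to compressed sensing [3]. This work concerns the constrained problem

$$F(x)=0,\qquad x\in C, \tag{1}$$

where $C\subset\mathbb R^n$ is closed and convex, and $F:\mathbb R^n\to\mathbb R^n$ is monotone, that is,

$$(F(x)-F(y))^T(x-y)\ge0,\qquad \forall x,y\in\mathbb R^n. \tag{2}$$

For large $n$, a common approach combines the hyperplane projection of Solodov and Svaiter [4] with a conjugate gradient (CG) direction. Three-term directions are attractive here because they give sufficient descent for every line search. For minimizing a function with gradient $g$, Narushima *et al.* [5] proposed

$$d_{k+1}=-g_{k+1}+\beta_kd_k-\beta_k\frac{g_{k+1}^Td_k}{g_{k+1}^T\varphi_k}\varphi_k, \tag{3}$$

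with an arbitrary vector $\varphi_k$. If $\varphi_k=g_{k+1}-g_k$ and $\beta_k$ is the Hestenes-Stiefel parameter, the denominator $g_{k+1}^T\varphi_k$ cancels, and one obtains the scheme of Zhang *et al.* [6]. For general choices, Al-Baali *et al.* [7] restart when the denominator is relatively small.

Ahmed *et al.* [1] adapted Eq. (3) to Eq. (1), with a shifted secant vector as $\varphi_k$ and the parameter of Dai and Kou [8] as $\beta_k$. For this pair the denominator does not cancel, so their method uses the three-term direction only when the normalized denominator is at least $\xi>0$. They proved that $\|d_k\|\le\psi\|F(x_k)\|$ with $\psi$ of order $1/\xi$, and deduced global and linear convergence. As $\xi\to0$, the contraction factor in their proof differs from $1$ by a quantity of order $\xi^{10}$.

Other recent analyses rest on the same kind of bound. The framework of Jin *et al.* [9] assumes it, and Hamiss *et al.* [10] prove it for a spectral CG direction. Kimiaei *et al.* [11] admit general three-term directions, but enforce a fixed angle condition and rescale them. These results do not describe what happens when the denominator is allowed to approach zero.

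This paper asks whether the threshold is needed, and how the method really depends on it. The key observation is that one direction can be very long, while two consecutive long directions require a much smaller denominator. For solvable Lipschitz problems, this leads to the following results.

- Thresholds $\xi_k\in[0,1]$ give convergence if $\sum\xi_k^{4/3}=\infty$, or if $F$ is strictly monotone and $\sum\xi_k^{2/3}=\infty$ (Theorem 1). For small nonincreasing thresholds, both conditions are necessary (Theorem 4).
- For a constant threshold, the exponent $10$ improves to $4/3$ under a local error bound, and to $2/3$ under strong monotonicity (Theorem 2). Neither can be lowered (Theorem 4).
- Along a failing run, the directions perform a power iteration. For smooth $F$, this confines failure to points where Kalman's observability condition [12] is violated (Theorem 3).
- With a zero threshold and over-relaxation, the method fails on an unconstrained diagonal positive definite system in three variables (Theorem 5). It cannot fail on an unconstrained symmetric positive definite system in two variables (Corollary 1).

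As in Powell's counterexamples for CG methods [13], the examples are built around prescribed iterates.

The method and the key estimate are given in Section 2, and the convergence results in Section 3. Section 4 contains the worst-case examples, Section 5 treats the diagonal system, and Section 6 concludes.

## 2. The three-term Dai-Kou method and its algorithm

Fix $r,\zeta,\mu>0$, $\delta\in(0,1)$ and $\phi\in(0,2)$, which we call the *parameters*, and thresholds $\xi_k\in[0,1]$. Write $F_k=F(x_k)$. For a step $s_k=\alpha_kd_k$ and a trial point $z_k=x_k+s_k$, set

$$w_k=F(z_k)-F_k+rs_k,\qquad \gamma_k=\frac{\|s_k\|^2}{s_k^Tw_k},\qquad \chi_k=\frac{F_{k+1}^Tw_k}{\|F_{k+1}\|\|s_k\|}, \tag{4}$$

$$\beta_k=\frac{F_{k+1}^Tw_k}{d_k^Tw_k}-\frac{\|w_k\|^2F_{k+1}^Td_k}{(d_k^Tw_k)^2},\qquad \hat\beta_k=\max\left\{\beta_k,\ \mu\frac{F_{k+1}^Td_k}{\|d_k\|^2}\right\}. \tag{5}$$

The two directions of Ref. [1] are

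$$d_{k+1}=-\gamma_kF_{k+1}+\hat\beta_kd_k-\hat\beta_k\frac{F_{k+1}^Td_k}{F_{k+1}^Tw_k}w_k, \tag{6}$$

$$d_{k+1}=-\gamma_kF_{k+1}+\gamma_k\beta_kd_k. \tag{7}$$

**Algorithm 1**

1. Choose $x_0\in C$. Set $k=0$ and $d_0=-F_0$, and stop if $F_0=0$.
2. Let $\alpha_k$ be the largest $\alpha\in\{1,\delta,\delta^2,\dots\}$ with
$$-F(x_k+\alpha d_k)^Td_k\ge\zeta\alpha\|d_k\|^2. \tag{8}$$
3. With $P_C$ the projection onto $C$, compute
$$x_{k+1}=P_C[x_k-\phi\sigma_kF(z_k)],\qquad \sigma_k=\frac{-F(z_k)^Ts_k}{\|F(z_k)\|^2}. \tag{9}$$
4. Stop if $F_{k+1}=0$. If $\chi_k>0$ and $\chi_k\ge\xi_k$, obtain $d_{k+1}$ from Eq. (6). Otherwise use Eq. (7).
5. Increase $k$ by one and go to step 2.

For $\xi_k\equiv\xi>0$, this is the method analysed in Ref. [1], with zero stopping tolerance. Its displayed projection step has $\phi=1$, while its proofs allow $\phi\in(0,2)$ and its experiments use $\phi=1.9$. We consider only runs that do not stop, and make two standing assumptions.

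**Assumption 1.** The solution set $\bar C$ of Eq. (1) is nonempty.

**Assumption 2.** $F$ is monotone and Lipschitz continuous on $\mathbb R^n$, with constant $L$.

Unless stated otherwise, $K$ and $\kappa$ denote positive constants that depend only on $L$ and the parameters. They may change from line to line and never depend on the thresholds. We write $A\asymp B$ if $\kappa B\le A\le KB$. The central quantity is

$$N_k=\|d_k\|/\|F_k\|.$$

**Proposition 1.** *Algorithm 1 is well defined, and $N_k\ge\kappa$. If Eq. (7) is used, then $N_{k+1}\le K$. Moreover,*

$$-F_k^Td_k\asymp\|F_k\|^2,\qquad \|s_k\|\asymp\frac{\|F_k\|}{N_k},\qquad \|F(z_k)\|\asymp\|F_k\|,\qquad \sigma_k\asymp N_k^{-2}. \tag{10}$$

*Proof.* Assumption 2 gives $s_k^Tw_k\ge r\|s_k\|^2$ and $\|w_k\|\le(L+r)\|s_k\|$. Hence $\gamma_k\asymp1$ and $|\beta_k|\|d_k\|\le K\|F_{k+1}\|$.

Eq. (6) gives $F_{k+1}^Td_{k+1}=-\gamma_k\|F_{k+1}\|^2$. For Eq. (7), we have $N_{k+1}\le K$. As in Refs. [1, 14], the inequality $ab\le a^2/4+b^2$ also gives $\beta_kF_{k+1}^Td_k\le\|F_{k+1}\|^2/4$, so that $-F_{k+1}^Td_{k+1}\ge\frac34\gamma_k\|F_{k+1}\|^2$. This proves the first relation in Eq. (10). It follows that $N_k\ge\kappa$ and that the line search terminates.

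By Eq. (8) and monotonicity,

$$\zeta\|s_k\|^2\le-F(z_k)^Ts_k\le-F_k^Ts_k, \tag{11}$$

so $\alpha_k\le KN_k^{-2}$. If $\alpha_k<1$, the rejection of $\alpha_k/\delta$ gives $-F_k^Td_k\le(L+\zeta)\delta^{-1}\alpha_k\|d_k\|^2$. If $\alpha_k=1$, we use $N_k\ge\kappa$. In both cases $\alpha_k\asymp N_k^{-2}$, which is the second relation.

Eq. (11) also shows that $\zeta\|s_k\|\le\min\{\|F_k\|,\|F(z_k)\|\}$. Together with $\|F(z_k)-F_k\|\le L\|s_k\|$, this gives the third relation. Finally, both ends of Eq. (11) are of order $\|F_k\|^2N_k^{-2}$, which gives the fourth. ∎

**Proposition 2.** *If Eq. (6) is used, then its first two terms have norm at most $K\|F_{k+1}\|$, and*

$$N_{k+1}\le K\left(1+\frac1{\chi_kN_k^2}\right). \tag{12}$$

*Whichever direction is used,*

$$\sigma_k+\sigma_{k+1}\ge\kappa\,\xi_k^{2/3}. \tag{13}$$

*Proof.* Let $\omega_k=|F_{k+1}^Td_k|/(\|F_{k+1}\|\|d_k\|)$. By Eq. (9) and Eq. (10),

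$$\|F_{k+1}-F_k\|\le L\phi\sigma_k\|F(z_k)\|\le K_0\|F_k\|N_k^{-2} \tag{14}$$

for a constant $K_0$. If $N_k^2\ge2K_0$, then $\|F_{k+1}\|\ge\|F_k\|/2$, and Eq. (10) gives $\omega_k\le K/N_k$. Otherwise $\omega_k\le1\le\sqrt{2K_0}/N_k$. Thus $\omega_k\le K/N_k$ in all cases.

Suppose Eq. (6) is used, so that $0<\chi_k\le L+r$. From Eq. (5),

$$|\hat\beta_k|\|d_k\|\le K(\chi_k+\omega_k)\|F_{k+1}\|.$$

This bounds the first two terms. The norm of the third is at most

$$|\hat\beta_k|\|d_k\|\frac{(L+r)\omega_k}{\chi_k}\le K\left(\omega_k+\frac{\omega_k^2}{\chi_k}\right)\|F_{k+1}\|,$$

and Eq. (12) follows.

For Eq. (13), assume $\xi_k>0$ and put $N=\min\{N_k,N_{k+1}\}$. Either direction gives $N\le K(1+\xi_k^{-1}N^{-2})$. Hence $N\le2K$ or $N^3\le2K/\xi_k$. Now use $\xi_k\le1$ and the last relation in Eq. (10). ∎

## 3. Convergence results

We first record the standard projection inequality [4], keeping a term that is usually discarded.

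**Lemma 1.** *For every $\bar x\in\bar C$,*

$$\|x_{k+1}-\bar x\|^2\le\|x_k-\bar x\|^2-\phi(2-\phi)\sigma_k^2\|F(z_k)\|^2-2\phi\sigma_kF(z_k)^T(z_k-\bar x). \tag{15}$$

*If $\{x_k\}$ does not converge to a solution, then $\inf\|F_k\|>0$, $\sum\sigma_k^2<\infty$, $N_k\to\infty$, $s_k\to0$ and $x_{k+1}-x_k\to0$.*

*Proof.* Expand $\|x_k-\phi\sigma_kF(z_k)-\bar x\|^2$. Using $F(z_k)^T(x_k-z_k)=\sigma_k\|F(z_k)\|^2$ and the nonexpansiveness of $P_C$, we obtain Eq. (15). Since $F(z_k)^T(z_k-\bar x)\ge0$, the distance to every solution is nonincreasing, and $\{x_k\}$ is bounded.

If $\liminf\|F_k\|=0$, some cluster point is a solution, and the whole sequence converges to it. Otherwise, summing Eq. (15) gives $\sum\sigma_k^2<\infty$. The remaining statements follow from Eq. (9) and Eq. (10). ∎

**Theorem 1.** *Let Assumptions 1 and 2 hold. Then $\{x_k\}$ converges to a solution of Eq. (1) in each of the following cases:*

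*(a) $\sum\xi_k^{4/3}=\infty$;*

*(b) $F$ is strictly monotone and $\sum\xi_k^{2/3}=\infty$.*

*Proof.* Suppose the conclusion fails. In case (a), Eq. (13) contradicts $\sum\sigma_k^2<\infty$.

In case (b), Eq. (13) gives $\sum\sigma_k=\infty$. By Eq. (15), $\liminf F(z_k)^T(z_k-\bar x)=0$. Since $s_k\to0$, some cluster point $\hat x$ of $\{x_k\}$ satisfies $F(\hat x)^T(\hat x-\bar x)=0$. Strict monotonicity forces $\hat x=\bar x$, contrary to $\inf\|F_k\|>0$. ∎

**Assumption 3.** There is $\tau>0$ such that $\tau\operatorname{dist}(x,\bar C)\le\|F(x)\|$ in a neighbourhood of each solution.

**Theorem 2.** *Let Assumptions 1 and 2 hold, and let $\xi_k\equiv\xi\in(0,1]$. Here $\kappa$ may also depend on $\tau$.*

*(a) Under Assumption 3, for all large $k$,*
$$\operatorname{dist}(x_{k+2},\bar C)\le(1-\kappa\xi^{4/3})\operatorname{dist}(x_k,\bar C).$$

*(b) If $F$ is strongly monotone with modulus $\tau$ and solution $\bar x$, then for all $k$,*
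$$\|x_{k+2}-\bar x\|\le(1-\kappa\xi^{2/3})\|x_k-\bar x\|.$$

*Proof.* (a) By Theorem 1, the error bound holds at $x_k$ for large $k$. Take $\bar x$ nearest to $x_k$ in Eq. (15). By Eq. (10),

$$\operatorname{dist}(x_{k+1},\bar C)^2\le(1-\kappa\sigma_k^2)\operatorname{dist}(x_k,\bar C)^2.$$

By Eq. (13), one of $\sigma_k$ and $\sigma_{k+1}$ is at least $\kappa\xi^{2/3}$, and the claim follows.

(b) We have $L\|z_k-\bar x\|\ge\|F(z_k)\|\ge\kappa\|F_k\|\ge\kappa\tau\|x_k-\bar x\|$. Hence $F(z_k)^T(z_k-\bar x)\ge\kappa\|x_k-\bar x\|^2$, and Eq. (15) gives $\|x_{k+1}-\bar x\|^2\le(1-\kappa\sigma_k)\|x_k-\bar x\|^2$. Apply Eq. (13) again. ∎

The next theorem makes no demand on the thresholds, which may all be zero.

**Theorem 3.** *Let Assumptions 1 and 2 hold, and suppose $\{x_k\}$ does not converge to a solution. Let $\hat x$ be a cluster point near which $F$ is continuously differentiable. Then $\hat F=F(\hat x)\ne0$, and $J=F'(\hat x)$ satisfies*

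$$\operatorname{rank}\big[\hat F,\ J^T\hat F,\ \dots,\ (J^T)^{n-1}\hat F\big]<n. \tag{16}$$

*Equivalently, $\hat F$ is orthogonal to a nonzero invariant subspace of $J$.*

*Proof.* By Lemma 1, $\hat F\ne0$ and $N_k\to\infty$. By Proposition 1, only Eq. (6) is used for large $k$. Put $u_k=d_k/\|d_k\|$. Proposition 2 and Eq. (10) give

$$u_{k+1}=\pm\frac{w_k}{\|w_k\|}+o(1),\qquad F_k^Tu_k\to0.$$

Choose $k_j$ such that $x_{k_j}\to\hat x$ and $u_{k_j+i}\to u^{(i)}$ for $0\le i<n$. By Lemma 1, $x_{k_j+i}$ and $z_{k_j+i}$ also tend to $\hat x$. Therefore

$$w_{k_j+i}/\|s_{k_j+i}\|\to(J+rI)u^{(i)},$$

and this limit has norm at least $r$. Thus $u^{(i)}$ is a nonzero multiple of $(J+rI)^iu^{(0)}$, and it is orthogonal to $\hat F$. It follows that the unit vector $u^{(0)}$ is orthogonal to every column in Eq. (16). ∎

**Corollary 1.** *Let $n=2$ and let Assumptions 1 and 2 hold. For arbitrary thresholds, $\{x_k\}$ converges to a solution in each of the following cases:*

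*(a) $F$ is continuously differentiable, and $F'(x)$ has no real eigenvalue for $x\in C\setminus\bar C$;*

*(b) $C=\mathbb R^2$ and $F(x)=Ax$, with $A$ symmetric positive definite.*

*Proof.* Case (a) follows at once from Theorem 3.

In case (b), suppose the conclusion fails, and let the constants depend on the run. If $A$ is a multiple of $I$, then $d_k$ is always parallel to $F_k$, so $N_k$ is bounded. This contradicts Lemma 1.

Otherwise, $F(z_k)^Tz_k\ge\kappa$, and Eq. (15) gives $\sum\sigma_k<\infty$. Hence $x_k$ converges, and by Theorem 3 the limit of $F_k$ is an eigenvector. Choose orthonormal coordinates in which $A=\operatorname{diag}(a,\lambda)$, $a\ne\lambda$, and the second component $y_k$ of $F_k$ tends to zero. The second component $u_k^{(2)}$ of $u_k=d_k/\|d_k\|$ then satisfies $|u_k^{(2)}|\to1$. Also,

$$\chi_k\|F_{k+1}\|=(a+r)F_{k+1}^Tu_k+(\lambda-a)\,y_{k+1}u_k^{(2)}.$$

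Since $N_{k+1}\to\infty$, Eq. (12) gives $\chi_k=o(N_k^{-2})$. Eq. (10) and Eq. (14) give $-F_{k+1}^Tu_k\asymp1/N_k$ for large $k$. Hence $|y_{k+1}|\asymp1/N_k\asymp\|s_k\|$, and Eq. (9) yields

$$|y_{k+1}-y_k|\le K\sigma_k(|y_k|+|y_{k+1}|).$$

As $\sum\sigma_k<\infty$ and $y_k\ne0$ for large $k$, the sequence $y_k$ cannot tend to zero. This is a contradiction. ∎

## 4. Results on worst-case examples

We now show that Theorems 1 and 2 are sharp.

**Theorem 4.** *For every choice of the parameters, there is $\xi^*>0$ such that the following statements hold with $C=\mathbb R^3_+$.*

*(a) Let $\{\xi_k\}$ be nonincreasing, with $\xi_0\le\xi^*$ and $\sum\xi_k^{4/3}<\infty$. Then there are a mapping $F$ satisfying Assumptions 1-3 and a point $x_0\in C$ for which $\{x_k\}$ converges to a non-solution. If $\sum\xi_k^{2/3}<\infty$, then $F$ can be chosen strongly monotone.*

*(b) Let $\xi_k\equiv\xi\in(0,\xi^*]$. Then there are a mapping $F$ satisfying Assumptions 1-3, with $\bar C=\{0\}$, and a point $x_0\in C$ such that*
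$$\|x_{k+1}\|\ge(1-K\xi^{4/3})\|x_k\|>0,\qquad k\ge1.$$
*There is also a strongly monotone example with $\xi^{2/3}$ in place of $\xi^{4/3}$. The constants $L$, $\tau$ and $K$ depend only on the parameters.*

For instance, take $\xi_k=\xi_0(k+1)^{-\theta}$ with $\theta\ge0$ and $0<\xi_0\le\xi^*$. The method converges on all problems satisfying Assumptions 1 and 2 exactly when $\theta\le3/4$. It converges on all strongly monotone ones exactly when $\theta\le3/2$.

The idea is to keep the iterates on an edge of the orthant, along which the residual has a fixed direction. The search directions then evolve independently of the line search. In this section, all constants depend only on the parameters.

Let $e_1,e_2,e_3$ be the standard basis, and identify $\mathbb R^2$ with $\operatorname{span}\{e_1,e_2\}$. Components are marked by superscripts. Take $a=0$ for the monotone examples and $a=1$ for the strongly monotone ones, and put

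$$q=4-2a,\qquad M=r\begin{pmatrix}a&-1\\1&1\end{pmatrix},\qquad f=\frac{Me_1}{\|Me_1\|},\qquad \nu=\left(\tfrac32+a\right)r.$$

Let $D=(2,-1)^T$ if $a=0$, and $D=(1,-3)^T/\sqrt2$ if $a=1$. Put $p=D+f$. Direct calculation gives

$$f^TD=-1,\qquad f^Tp=0,\qquad p\ne0,\qquad (M+rI)D=\nu p.$$

Define $v(c)=cD+e_3$ and

$$\Psi(s,w)=-\gamma f+\beta s-\beta\frac{f^Ts}{f^Tw}w,\qquad \gamma=\frac{\|s\|^2}{s^Tw},\qquad \beta=\frac{f^Tw}{s^Tw}-\frac{\|w\|^2f^Ts}{(s^Tw)^2}. \tag{17}$$

Note that $f^T\Psi=-\gamma$, and that $\Psi(ts,tw)=\Psi(s,w)$ for $t>0$. Suppose that $F_{k+1}$ is a positive multiple of $f$ and that $f^Tw_k>0>f^Ts_k$. Then $\hat\beta_k=\beta_k>0$, and Eq. (6) reads $d_{k+1}=\|F_{k+1}\|\Psi(s_k,w_k)$.

**Lemma 2.** *There are smooth functions $\ell(c,g)$ and $m(c,g)$ near $(0,1)$ with*

$$\ell(0,g)=\nu g,\qquad m(0,g)=\nu^2g,\qquad \partial_c\ell=O(c),$$

*and with the following property. For small $c>0$, the vector*

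$$W=c\nu p+\frac{c^3m}{f^{(2)}}e_2+\ell e_3 \tag{18}$$

*satisfies $f^TW=c^3m$, and $\Psi(v(c),W)$ is a positive multiple of $v(c/g)$.*

*Proof.* Treat $\ell$ and $m$ as unknowns, and take $(s,w)=(v(c),W)$ in Eq. (17). Then $\gamma=1/\ell+O(c^2)$ and $\beta=cb$ with $b=1+O(c^2)$. Both $\gamma$ and $b$ are smooth functions of $(c^2,\ell,m)$. Moreover,

$$\Psi=-\gamma f+cb\,v(c)+\frac{b}{cm}W.$$

We require $\Psi=\gamma(p-f)+(\gamma g/c)e_3$, which equals $(\gamma g/c)\,v(c/g)$. The components along $f$ agree automatically. Those along $p$ and $e_3$ give the equations

$$m-\nu\ell=O(c^2),\qquad \ell^2-gm=O(c^2),$$

whose right sides are $c^2$ times smooth functions of $(c^2,g,\ell,m)$. At $c=0$, they are solved by $\ell=\nu g$ and $m=\nu^2g$. The Jacobian determinant with respect to $(\ell,m)$ is $-\nu g\ne0$ there. The implicit function theorem gives a solution that is smooth in $(c^2,g)$. ∎

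Fix a small $\eta>0$. Call $G:[0,\eta]\to[0,\infty)$ a *profile* if it is $\eta$-Lipschitz and $G(0)=0$. Given a profile, evaluate $\ell$, $m$ and $W$ at $g=1+G(c)$, and put

$$\pi(c)=\frac{c^3m}{f^{(2)}}e_2+(\ell-\nu)e_3,\qquad 0\le c\le\eta.$$

Extend $\pi$ continuously to $\mathbb R$ by constants. Then $\pi(0)=0$, and $\pi$ has Lipschitz constant $O(\eta)$. Define

$$H(x)=\operatorname{diag}(M,\nu-r)\,x+S(x),\qquad S(x)=\begin{cases}x^{(3)}\,\pi\!\left(\dfrac{x^{(2)}}{D^{(2)}x^{(3)}}\right),&x^{(3)}>0,\\[2mm]0,&x^{(3)}\le0.\end{cases}$$

The mapping $S$ is continuous. Where $x^{(3)}>0$, its nonzero partial derivatives are $\pi'/D^{(2)}$ and $\pi-c\pi'$ almost everywhere, so its Lipschitz constant is $O(\eta)$. It depends only on the last two coordinates and has zero first component.

The linear part of $H$ is invertible, and its symmetric part is $r\operatorname{diag}(a,1,\frac12+a)$. Hence, for small $\eta$ and uniformly in $G$, the mapping $H$ is Lipschitz and monotone, is strongly monotone if $a=1$, and satisfies $\|H(x)\|\ge\kappa\|x\|$. By construction,

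$$H(\rho e_1+tv(c))=\rho Me_1+t\,(W-rv(c)),\qquad t\ge0,\quad 0<c\le\eta. \tag{19}$$

The next lemma modifies $H$ away from the segment $[0,e_1]$, so that the prescribed start $d_0=-F_0$ leads to a direction $v(c_1)$.

**Lemma 3.** *There are $\bar c\in(0,\eta]$ and a fixed neighbourhood $\Omega$ of $[0,e_1]$ with the following property. For every profile and every $c_1\in(0,\bar c]$, there are a point $x_0\in C$ and a monotone $K$-Lipschitz mapping $Q$ vanishing on $\Omega$ such that, for $F=H+Q$ and $\xi_0\le\kappa c_1$, we have $x_1=e_1$ and $d_1$ is a positive multiple of $v(c_1)$.*

*Proof.* Let $u=r(a+1,1,-1)^T$ and $w^*=(a+2)re_3$. For a small power $\alpha$ of $\delta$ and for $w$ near $w^*$, put

$$U=(1+r\alpha)u+w,\qquad \sigma=\frac{\alpha U^Tu}{\|U\|^2},$$

$$x_0=(1+\phi\sigma U^{(1)})e_1,\qquad z_0=x_0-\alpha u,\qquad z'=x_0-\frac\alpha\delta u.$$

Prescribe $Q(x_0)=u-H(x_0)$, $Q(z_0)=U-H(z_0)$ and $Q(z')=\Lambda e_3$, with $\Lambda$ chosen below.

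First let $w=w^*$. Then $U=r(a+1,1,a+1)^T+O(\alpha)$ and $U^Tu=r^2(a^2+a+1)+O(\alpha)$, so $\sigma\asymp\alpha$. Also,

$$Q(x_0)=r(1,0,-1)^T+O(\alpha),\qquad Q(z_0)=r(1,0,a+1)^T+O(\alpha).$$

In particular $Q(z_0)^Tu=O(\alpha)$. Thus, for small $\alpha$ and all $x\in[0,e_1]$, the three numbers

$$Q(x_0)^T(x_0-x),\qquad Q(z_0)^T(z_0-x),\qquad (Q(z_0)-Q(x_0))^T(z_0-x_0)$$

are at least $\kappa\alpha$. Fix such an $\alpha\le\delta$, for which also $U^Tu>\zeta\alpha\|u\|^2$.

The third coordinate of $z'$ exceeds those of $x_0$, $z_0$ and the segment. For large $\Lambda$, the monotonicity inequalities for $Q$ that involve $z'$ therefore hold strictly, and $(H(z')+Q(z'))^Tu<0$.

All these strict inequalities persist, with margins independent of $G$, when $w$ is near $w^*$ and the segment is replaced by a small bounded neighbourhood $\Omega$ on which $Q=0$. Consequently, for some constant $\Lambda'$,

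$$\|Q(x)-Q(y)\|^2\le\Lambda'(Q(x)-Q(y))^T(x-y)\qquad\text{on }\Omega\cup\{x_0,z_0,z'\}.$$

This says that $I-2Q/\Lambda'$ is nonexpansive on that set. Kirszbraun's theorem [15] states that a nonexpansive mapping from a subset of $\mathbb R^n$ into $\mathbb R^n$ has a nonexpansive extension to $\mathbb R^n$. It yields a monotone $\Lambda'$-Lipschitz extension of $Q$. This extension device is classical; compare Minty [16].

For $F=H+Q$, Eq. (8) accepts $\alpha$ and rejects $\alpha/\delta$. By monotonicity it also rejects all larger steps. Hence $s_0=-\alpha u$ and $w_0=w$. Since $U^{(2)},U^{(3)}>0$, Eq. (9) gives $x_1=e_1$, and so $F_1=Me_1$.

It remains to choose $w$. Let $n_0=-f^Ts_0>0$ and $w=w^*+h(f+jp)$, with small $h>0$. Then

$$\Psi(s_0,w)=-\gamma f+\beta s_0+\beta n_0\left(\frac{w^*}{h}+f+jp\right).$$

The condition $p^T\Psi=\gamma\|p\|^2$ reads $\beta(p^Ts_0+n_0j\|p\|^2)=\gamma\|p\|^2$. At $h=0$, the numbers $\beta$ and $\gamma$ are positive and independent of $j$. The implicit function theorem therefore gives a smooth solution $j(h)$. For this choice,

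$$\Psi=\frac\gamma c\,v(c),\qquad c=\frac{\gamma}{\beta\big(s_0^{(3)}+n_0(a+2)r/h\big)}\asymp h.$$

By continuity, $c$ takes every sufficiently small positive value $c_1$. Finally, $\chi_0=h/\|s_0\|\asymp c_1$, so Eq. (6) is used when $\xi_0\le\kappa c_1$. ∎

These mappings satisfy Assumptions 1-3. Indeed, $\|F(x)\|\ge\kappa\|x\|$ on $\Omega$, and the zero set of a continuous monotone mapping is convex, so $\bar C=\{0\}$. For $a=1$ they are strongly monotone, with modulus independent of $G$ and $c_1$.

**Lemma 4.** *In the setting of Lemma 3, with $\bar c$ reduced if necessary, define*

$$c_{k+1}=\frac{c_k}{1+G(c_k)},\qquad k\ge1. \tag{20}$$

*If $\xi_k\le\nu^2c_k^3/2$ for all $k\ge1$, then $x_k=\rho_ke_1$, where $\rho_1=1$ and*

$$0<(1-Kc_k^q)\rho_k\le\rho_{k+1}\le\rho_k. \tag{21}$$

*Proof.* Suppose that $x_k=\rho_ke_1$ with $0<\rho_k\le1$, and that $d_k$ is a positive multiple of $v(c_k)$. Write $s_k=tv(c_k)$. Eq. (11) gives $\zeta t^2\le tc_k\|F_k\|$, so $t\le Kc_k\rho_k$. Thus $z_k\in\Omega$ if $\bar c$ is small. By Eq. (19), $w_k=tW$ and

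$$F(z_k)=\big(ra\rho_k+O(c_k^2\rho_k),\ \ r\rho_k+O(c_k^2\rho_k),\ \ t(\ell-r)\big)^T.$$

Eq. (11) now gives $\sigma_k\le Kc_k^2$. The last two components of $F(z_k)$ are positive, so the projection returns the iterate to the first axis, with

$$\rho_{k+1}\ge\big(1-Kc_k^2(a+c_k^2)\big)\rho_k>0.$$

Eq. (15) gives $\rho_{k+1}\le\rho_k$, which proves Eq. (21).

Finally, $F_{k+1}$ is a positive multiple of $f$, and $\chi_k=c_k^3m/\|v(c_k)\|\ge\nu^2c_k^3/2$ for small $\eta$. Hence Eq. (6) is used. By Lemma 2, $d_{k+1}$ is a positive multiple of $v(c_{k+1})$, which completes the induction. ∎

**Lemma 5.** *Let $0<c_1\le\eta$, and let $\{b_k\}_{k\ge1}$ be nonincreasing, with $0\le b_k\le c_1/2$ and $\sum b_k^q<\infty$. Then there is a profile for which Eq. (20) gives $c_k\ge b_k$ and $\sum c_k^q<\infty$.*

*Proof.* For $i\ge0$, let $t_i=2^{-i}c_1$ and $I_i=(t_{i+1},t_i]$. Let $n_i$ be the number of $k$ with $b_k\in I_{i+1}$, and put $n_{-1}=0$. Then $\sum t_i^qn_i<\infty$. Set

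$$T_i=4(n_{i-1}+n_i)+\frac1{\eta t_{i+1}},\qquad G(t_i)=\frac1{T_i},\qquad G(0)=0.$$

Let $G$ be affine on the closure of each $I_i$ and constant on $[c_1,\eta]$. On $I_i$ we have $0<G\le\eta t_{i+1}\le1/4$ and $4n_iG\le1$, and the slope is at most $\eta$ in absolute value. So $G$ is a profile.

The sequence $c_k$ decreases to zero, and its first term in $I_i$ is at least $4t_i/5$. Since $\frac45\exp(-\frac14)>\frac12$, it has at least $n_i$ terms in $I_i$. If $b_k\in I_{i+1}$, then $k\le n_0+\dots+n_i$, and therefore $c_k>t_{i+1}\ge b_k$.

Since $(1+1/T)^T\ge2$ for $T\ge1$, the sequence has at most $1+T_i+T_{i+1}$ terms in $I_i$. As $q\ge2$,

$$\sum_kc_k^q\le\sum_it_i^q(1+T_i+T_{i+1})<\infty.\qquad∎$$

*Proof of Theorem 4.* (a) Take $c_1=\bar c$ and $b_k=(2\xi_k/\nu^2)^{1/3}$. For small $\xi^*$, we have $b_k\le c_1/2$ and $\xi_0\le\kappa c_1$. The hypothesis gives $\sum b_k^q<\infty$, with $a=0$ in the first assertion and $a=1$ in the second. Use the profile of Lemma 5. By Eq. (21), $\rho_k$ has a positive limit, so $\{x_k\}$ converges to a non-solution.

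(b) Take $G\equiv0$ and $c_1=(2\xi/\nu^2)^{1/3}$. For small $\xi^*$, Lemmas 3 and 4 apply with $c_k\equiv c_1$. Eq. (21) is the required bound. ∎

## 5. Application of Algorithm 1 to a diagonal linear system

The mappings of Section 4 are nonsmooth and use the constraint. With a zero threshold and over-relaxation, neither feature is needed for failure. The notation in this section is independent of Section 4.

**Theorem 5.** *Let $\phi\in(1,2)$, let the other parameters be arbitrary, and let $\xi_k\equiv0$. There are a positive definite matrix $A=\operatorname{diag}(a_1,a_2,\lambda)$ and a point $x_0$ such that Algorithm 1, applied to $F(x)=Ax$ with $C=\mathbb R^3$, converges to a nonzero point.*

*Proof.* We construct a run whose directions grow geometrically along the third axis.

*Step 1: reference eigenvalues.* Let $\alpha_0$ be the largest element of $\{1,\delta,\delta^2,\dots\}$ with $1/\phi+\zeta\alpha_0<1$, and put $\lambda^*=1/(\phi\alpha_0)$. Then

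$$\alpha_0(\lambda^*+\zeta)<1,\qquad\text{and}\qquad \delta^{-1}\alpha_0(\lambda^*+\zeta)>1\ \text{ if }\alpha_0<1. \tag{22}$$

The convex quadratic

$$p(a)=1-\frac{\phi\alpha_0a(1-\alpha_0a)}{1-\alpha_0\lambda^*}$$

has roots $(\phi-1)\lambda^*$ and $\lambda^*$. Put $g=\delta^{-1/(2N)}$, with the integer $N$ so large that $a'=(\lambda^*+r)/g-r$ lies strictly between these roots. Since $p(0)=1$ and $p(a')<0$, for a fixed small $\varepsilon>0$ the equation

$$p(a)=\varepsilon(a'-a) \tag{23}$$

has simple roots $0<a_1^*<a'<a_2^*$.

For $(a_1,a_2,\lambda)$ near $(a_1^*,a_2^*,\lambda^*)$, put $b_i=a_i+r$, $B=\operatorname{diag}(b_1,b_2)$, $\ell=\lambda+r$ and $\nu=\ell/g$. Then $b_1<\nu<b_2$. Define $f,D\in\mathbb R^2$ by

$$f^{(i)}=\sqrt{\frac{|\nu-b_i|}{b_i}},\qquad D^{(i)}=-\frac{f^{(i)}}{g(\nu-b_i)}.$$

These vectors satisfy

$$f^TBD=0,\qquad D+\frac f\ell=\frac{BD}\nu,\qquad f^TD=-\frac{\|f\|^2}\ell. \tag{24}$$

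Let $\bar\varrho$ be the value of $\|f\|^2/(\ell(\lambda+\zeta))$ at the reference eigenvalues. For a small parameter $t$, set

$$t_k=tg^{-2k},\qquad \varrho_k=\bar\varrho\,\delta^{\lceil k/N\rceil-k/N+1/(2N)}.$$

The sequence $\varrho_k$ takes finitely many values, all in the open interval $(\delta\bar\varrho,\bar\varrho)$.

*Step 2: the recurrence.* For $t>0$, we seek a run of the form

$$d_k=\begin{pmatrix}D_k\\h_k/\sqrt{t_k}\end{pmatrix},\qquad F_k=\begin{pmatrix}f_k\\y_k\sqrt{t_k}\end{pmatrix},\qquad \alpha_k=\varrho_kt_k,\qquad k\ge1.$$

The direction $d_0$ is to be a positive multiple of the same expression with $k=0$. This factor does not affect $d_1$, so we omit it for now.

Here $w_k=\alpha_k(A+rI)d_k$. Put

$$n_k=-F_{k+1}^Td_k=-f_{k+1}^TD_k-\frac{y_{k+1}h_k}g,\qquad m_k=F_{k+1}^T(A+rI)d_k=f_{k+1}^TBD_k+\frac{\ell y_{k+1}h_k}g.$$

When $m_k\neq0$, Eq. (6) with $\hat\beta_k=\beta_k$ is equivalent to

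$$d_{k+1}=-\gamma_kF_{k+1}+\beta_kd_k+\theta_k(A+rI)d_k,\qquad m_k=\beta_kn_k/\theta_k,$$

for a nonzero auxiliary unknown $\theta_k$.

Let $R$ stand for various rational functions of the unknowns with indices $k$ and $k+1$, of $t_k$ and $\varrho_k$, and of the eigenvalues. All of them are smooth near $t_k=0$ and

$$(f_k,y_k,D_k,h_k,\theta_k)=(f,0,D,1,1/\nu). \tag{25}$$

Substitution in Eq. (4), Eq. (5) and Eq. (9) gives

$$\gamma_k=\frac1\ell+t_kR,\qquad \beta_k=t_k\left(\frac{m_k/\ell+n_k}{h_k^2}+t_kR\right), \tag{26}$$

and $\sigma_k=t_kR$ for $k\ge1$. The direction recurrence and the update $F_{k+1}=F_k-\phi\sigma_kAF(z_k)$ thus become

$$\begin{aligned}
f_{k+1}-f_k&=t_kR, &&k\ge1,\\
y_{k+1}/g-y_k&=t_kR, &&k\ge1,\\
f_{k+1}^TBD_k+\ell y_{k+1}h_k/g&=t_kR, &&k\ge0,\\
D_{k+1}+f_{k+1}/\ell-\theta_kBD_k&=t_kR, &&k\ge0,\\
gh_{k+1}-\ell\theta_kh_k&=t_kR, &&k\ge0.
\end{aligned} \tag{27}$$

We add the normalization $f^TD_0=f^TD$. By Eq. (24), the constant sequence in Eq. (25) solves this system at $t=0$, for all nearby eigenvalues.

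*Step 3: solving the recurrence.* Measure deviations from Eq. (25), and residuals of Eq. (27), in the norm $\sup_kg^{2k}\|\cdot\|$. The system defines a continuously differentiable mapping between the resulting Banach spaces, with $t$ and the eigenvalues as parameters.

Its derivative with respect to the unknowns at $t=0$ is boundedly invertible. To see this, denote variations by $\Delta$ and prescribe arbitrary right sides.

1. The first two equations determine $\Delta f_k$ and $\Delta y_k$ by summation from infinity.
2. The third then determines $f^TB\,\Delta D_k$ for $k\ge0$.
3. Take the inner product of the fourth with $f$. Since $f^TBD=0$, this determines $f^T\Delta D_{k+1}$. The normalization determines $f^T\Delta D_0$. As $f$ and $Bf$ are linearly independent, every $\Delta D_k$ is determined.
4. The component of the fourth equation along $BD\ne0$ determines $\Delta\theta_k$.
5. The fifth determines $\Delta h_{k+1}-\Delta h_k$, and hence $\Delta h_k$ by summation from infinity.

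Each operation is bounded in the weighted norm. By the implicit function theorem, Eq. (27) has a solution that is continuously differentiable in $(t,a_1,a_2,\lambda)$. Its deviation from Eq. (25) is $O(t_k)$.

*Step 4: the first iteration.* Set

$$d_0=-F_0=\frac g\varepsilon\begin{pmatrix}D_0\\h_0/\sqrt t\end{pmatrix},\qquad x_0=A^{-1}F_0.$$

With stepsize $\alpha_0$, Eq. (9) produces the residual $p_t(A)F_0$, where

$$p_t(a)=1-\phi\sigma_0a(1-\alpha_0a),\qquad \sigma_0=\frac{\alpha_0}{1-\alpha_0\lambda}+tR.$$

This residual equals the vector $F_1$ of Step 2 exactly when

$$p_t(a_i)=-\frac{\varepsilon f_1^{(i)}}{gD_0^{(i)}}\quad(i=1,2),\qquad p_t(\lambda)=-\frac{\varepsilon ty_1}{g^2h_0}.$$

At $t=0$, these equations are $p_0(a_i)=\varepsilon(\nu-b_i)$ and $1-\phi\alpha_0\lambda=0$. The reference eigenvalues solve them. The Jacobian with respect to $(a_1,a_2,\lambda)$ is triangular, and it is nonsingular because the roots of Eq. (23) are simple. Hence, for small $t$, there are positive eigenvalues that satisfy all three equations and tend to the reference values as $t\to0$.

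*Step 5: the choices made by the algorithm.* Let $t\downarrow0$ along values for which $\bar\varrho\,t\,\delta^{1/(2N)}$ is a power of $\delta$. Then every $\alpha_k=\varrho_kt_k$ is a power of $\delta$. For a linear mapping, Eq. (8) reads

$$\alpha\,(d_k^TAd_k+\zeta\|d_k\|^2)\le-F_k^Td_k.$$

For $k=0$, Eq. (22) shows that $\alpha_0$ is selected when $t$ is small. For $k\ge1$ and $\alpha=\varrho t_k$, the two sides tend, uniformly in $k$, to the reference values of $\varrho(\lambda+\zeta)$ and $\|f\|^2/\ell$. Since $\varrho_k$ lies in a finite subset of $(\delta\bar\varrho,\bar\varrho)$, the step $\alpha_k$ is accepted and all larger trial steps are rejected.

Also, uniformly in $k$, we have $m_k\to0$, while $n_k$ tends to the reference value of $\|f\|^2/\ell>0$. By Eq. (26), $\beta_k>0$ for small $t$. Since $F_{k+1}^Td_k<0$, it follows that $\hat\beta_k=\beta_k$. Finally, $m_k=\beta_kn_k/\theta_k>0$, so $\chi_k>0$ and Eq. (6) is used at every iteration.

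For such a value of $t$, the constructed sequence is the run of Algorithm 1. Its residuals converge to $(f^T,0)^T\ne0$. ∎

The limiting residual is orthogonal to the third eigenvector, as Theorem 3 requires. Every direction in this run satisfies the sufficient descent condition, and the denominator in Eq. (6) never vanishes. Thus restarting only at an exact zero of the denominator does not prevent the failure.

## 6. Conclusion

The switching threshold in the method of Ref. [1] cannot be removed, but it may tend to zero. On solvable Lipschitz problems with small nonincreasing thresholds, divergence of $\sum\xi_k^{4/3}$ is the exact condition for convergence in the monotone class. Divergence of $\sum\xi_k^{2/3}$ is the exact condition in the strongly monotone class. The same exponents describe the worst-case linear rate for a small constant threshold, under a local error bound and under strong monotonicity respectively. For smooth mappings, failure requires the residual to be orthogonal to a nonzero invariant subspace of the Jacobian.

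The examples use specially chosen starting points and do not indicate how often failure occurs in practice. We have not determined whether a zero threshold gives convergence from almost every starting point. It also remains open whether the exponent $4/3$ is sharp without constraints, and whether Theorem 5 holds for $\phi\le1$.

## Data Availability

This work is theoretical and uses no data.
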